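\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{itemsep=1pt,topsep=2pt}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\pre}[1]{\mathit{pre}_{#1}}
\newcommand{\eff}[1]{\mathit{eff}_{#1}}
\newcommand{\open}[1]{\mathit{open}_{#1}}
\newcommand{\inc}{\mathrel{{+}{=}}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\oc}{\mathit{oc}}
\newcommand{\gc}{\mathit{gc}}

\title{Compiling Temporal Numeric Planning without Self-Overlap\\ into Discrete PDDL+: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micheli, Scala and Valentini state that temporal numeric planning without self-overlapping actions has a sound and complete compilation into discrete PDDL+, with polynomial size and plans at most twice as long. Soundness holds for every time quantum, and completeness for a suitable one. We give a short proof, using a compilation that has no events and for which both directions follow from a single equivalence. Some change of compilation is unavoidable, since the published one, as printed, is neither sound nor complete. We also deduce that it becomes correct after two local repairs.
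\end{abstract}

\section{Introduction}

A temporal planner must decide which actions to execute, when to start them and how long to run them. In PDDL~2.1 \citep{pddl21}, an action has conditions and effects at its two endpoints and an invariant that must hold in between. PDDL+ \citep{pddlplus} describes time by other means: processes change numeric fluents while time passes, and events fire as soon as they are enabled.

\citet{pddlplus} showed how to express a durative action through two instantaneous actions, a process and an event that monitors the invariant. \citet{msv}, henceforth MSV, developed this idea into a formal compilation for discrete time and non-self-overlapping plans. They keep interfering actions apart with three locks per fluent, which an event releases at every time step. Their soundness proof goes through the six conditions of plan validity. Their completeness proof is a separate sketch, which proposes a trajectory for each of eight kinds of auxiliary fluent.

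This paper obtains the same guarantees more simply. An invariant matters only in the states in which time passes, and these are exactly the states in which PDDL+ evaluates processes. We therefore monitor invariants with \emph{processes}, which add up the time spent in violation. Everything else can be read from one clock per snap action. There are no locks to release and no cascades of events to analyse. A compiled plan is just the temporal plan with its endpoints written in chronological order, and we show that one is valid if and only if the other is.

An event, by contrast, also sees the transient states between simultaneous actions, and this makes the printed MSV compilation incomplete. It is also unsound, for an unrelated reason. After the main proof we give both counterexamples and transfer our theorems to a repaired version of that compilation.

The ingredients are known. Clock constraints separate interfering snap actions in the timed-automata encodings of \citet{gigante} and \citet{wang}. Our clocks and separation guards are those found in the latter work, which over-approximates numeric invariants. Integrating a constraint violation into a variable that must end at zero is a classical device of optimal control \citep{kirk}, and \citet{ramirez} remark that some events can be absorbed into process preconditions. Our contribution is their combination and the resulting proof.

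\section{Background}

We work in the setting of MSV, a ground version of PDDL~2.1 level~3. A state assigns values to boolean fluents $F$ and rational fluents $X$. An \emph{instantaneous action} $h$ has a precondition formula $\pre{h}$ and a set $\eff{h}$ of assignments $f := e$ and numeric increments $f \inc e$, at most one per fluent. The successor $h(s)$ is obtained by evaluating the right-hand sides in $s$. The action \emph{reads} the fluents in its precondition and right-hand sides, and \emph{writes} those it assigns or increments. Two actions \emph{interfere} if one writes a fluent that the other reads, or assigns a fluent that the other writes.

\begin{definition}
A \textbf{temporal planning problem} $\Pi=(F,X,I,A^i,A^d,G)$ has finite sets of fluents, an initial state $I$, finite sets $A^i$ and $A^d$ of instantaneous and durative actions, and a goal formula $G$. Each $a\in A^d$ has rational bounds $0<l_a\le u_a$, an invariant formula $\gamma_a$, and two instantaneous actions, its start $a_\vdash$ and its end $a_\dashv$.
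\end{definition}

The set $S$ of \emph{snap actions} consists of $A^i$ and all starts and ends, regarded as distinct symbols. Each snap action \emph{belongs} to exactly one action of $A^i\cup A^d$.

\begin{definition}
A \textbf{temporal plan} $\pi$ is a finite set of triples $(t,a,d)$ with $t,d\in\mathbb{Q}_{\ge0}$, where either $a\in A^i$ and $d=0$, or $a\in A^d$ and $l_a\le d\le u_a$.
\end{definition}

A triple gives the \emph{happening} $(t,a)$ if $a\in A^i$, and the happenings $(t,a_\vdash)$ and $(t+d,a_\dashv)$ otherwise. Let $\tau_0<\dots<\tau_{m-1}$ be the times of the happenings of $\pi$, and $H_j$ the set of snap actions at time $\tau_j$. The plan is \emph{valid} if there are states $s_0,\dots,s_m$ such that:
\begin{enumerate}
\item $s_0=I$ and $s_m\models G$;
\item $s_j\models\pre{h}$ for all $h\in H_j$;
\item $s_{j+1}$ results from applying the members of $H_j$ to $s_j$, in any order;
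\item $s_{j+1}\models\gamma_a$ whenever $(t,a,d)\in\pi$ and $t\le\tau_j<t+d$;
\item distinct members of $H_j$ do not interfere;
\item distinct triples with the same action have disjoint intervals $[t,t+d]$.
\end{enumerate}

\begin{definition}
A \textbf{PDDL+ problem} has fluents, an initial state, a goal, and finite sets of instantaneous actions, events and processes. Events have the same form as actions. A process has a precondition and effects $\dot x\inc e$. A \textbf{PDDL+ plan} for a rational quantum $\delta>0$ is a pair $(w,t_e)$, where $w=(t_1,h_1)\cdots(t_n,h_n)$ is a sequence of timed actions and $0\le t_1\le\dots\le t_n<t_e$ are multiples of $\delta$.
\end{definition}

Execution visits the instants $0,\delta,\dots,t_e-\delta$. At each instant, the actions scheduled there are applied in order. At the beginning of the instant and after each action, enabled events fire until none is left. Then comes a \emph{tick}: simultaneously, each effect $\dot x\inc e$ of each process whose precondition holds adds $\delta e$ to $x$. The plan is \emph{valid} if every action's precondition holds when it is applied, and the goal holds on reaching $t_e$.

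\paragraph{Conventions.}
In three places we follow the evident intent of MSV rather than their printed formulas. Condition~6 concerns instances of the same action, since it would otherwise exclude all concurrency. An assignment interferes with an increment of the same fluent, as in PDDL~2.1 and in their locks. A PDDL+ precondition is tested in the state where the action is applied, as in their soundness proof. We also omit actions at time $t_e$, which their semantics never executes.

\section{Compile Temporal Planning into PDDL+ without Events}

Fix a temporal planning problem $\Pi$. One relation will handle both interference and the coincidence of two happenings of the same action.

\begin{definition}
Snap actions $g$ and $h$ \textbf{conflict}, written $g\mathrel{\#}h$, if they interfere or belong to the same action. In particular, $h\mathrel{\#}h$.
\end{definition}

The compiled problem $\bar\Pi$ keeps the fluents and initial values of $\Pi$. It adds a numeric fluent $v$, initially $0$, and a clock $c_h$ for each $h\in S$, initially $1$. For $a\in A^d$, let $\open{a}$ abbreviate the formula $c_{a_\vdash}<c_{a_\dashv}$.

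Each $h\in S$ becomes an action of the same name, with precondition and effects
\[
\Bigl(\pre{h}\wedge\beta_h\wedge\bigwedge_{g\mathrel{\#}h}c_g>0,\quad \eff{h}\cup\{c_h:=0\}\Bigr),
\qquad
\beta_h=\begin{cases}
\top & \text{if } h\in A^i,\\
\neg\open{a} & \text{if } h=a_\vdash,\\
\open{a}\wedge l_a\le c_{a_\vdash}\le u_a & \text{if } h=a_\dashv.
\end{cases}
\]
One process drives the clocks, and each $a\in A^d$ has a \emph{monitor} process:
\[
\bigl(\top,\ \{\dot c_h\inc1\mid h\in S\}\bigr),
\qquad\qquad
\bigl(\open{a}\wedge\neg\gamma_a,\ \{\dot v\inc1\}\bigr).
\]
There are no events, and the goal is
\[
G\ \wedge\ v=0\ \wedge\bigwedge_{a\in A^d}\neg\open{a}.
\]
The construction does not depend on $\delta$. It adds $O(|S|^2)$ atoms to $\Pi$ and takes polynomial time.

\section{Theoretical Properties}

A \emph{word} is a sequence $w=(t_1,h_1)\cdots(t_n,h_n)$ with $h_i\in S$ and nondecreasing times in $\mathbb{Q}_{\ge0}$. It \emph{lists} a temporal plan if it enumerates the happenings of that plan without repetition. Put $q_0=I$ and $q_i=h_i(q_{i-1})$, using the original effects. An action $a\in A^d$ is \emph{open} after a prefix of $w$ if the last entry belonging to $a$ in that prefix exists and is a start. We show that both notions of validity amount to the following conditions.
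\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item Any two entries whose snap actions conflict have different times.
\item A start $a_\vdash$ occurs only when $a$ is not open. An end $a_\dashv$ occurs only when $a$ is open and the time since the latest $a_\vdash$ lies in $[l_a,u_a]$. No action is open after $w$.
\item $q_{i-1}\models\pre{h_i}$ for all $i$, and $q_n\models G$.
\item If $t_i<t_{i+1}$ and $a$ is open after entry $i$, then $q_i\models\gamma_a$.
\end{enumerate}
Under (W2), the starts and ends of each action alternate, so $w$ decodes to a temporal plan $\tilde\pi(w)$. An entry $(t,a)$ with $a\in A^i$ gives $(t,a,0)$, and a start $(t,a_\vdash)$ with its next end $(t',a_\dashv)$ gives $(t,a,t'-t)$.

\begin{lemma}\label{lem:temporal}
A word $w$ lists a valid plan for $\Pi$ if and only if it satisfies (W1)--(W4). That plan is then $\tilde\pi(w)$.
\end{lemma}

\begin{proof}
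Suppose $w$ lists a plan $\pi$ satisfying conditions 5 and~6. The intervals of a durative action are disjoint and have positive length, so its starts and ends alternate at strictly increasing times. This gives (W2) and $\pi=\tilde\pi(w)$. Together with condition~5 and the absence of repetitions, it also gives (W1). Conversely, assume (W1) and (W2). By (W1), simultaneous entries do not interfere, and the entries of each action have strictly increasing times. Hence $w$ lists $\tilde\pi(w)$, and this plan satisfies conditions 5 and~6.

It remains to compare conditions 1--4 with (W3) and (W4) for such a word. No member of $H_j$ writes a fluent that another one reads. So, in whatever order they are applied, their preconditions and right-hand sides evaluate as in $s_j$. A fluent written by several of them is only incremented, so all orders give the same result. Thus $s_0=I$ and condition~3 hold exactly when $s_0=q_0$ and $s_{j+1}=q_i$, where $i$ is the last entry at time $\tau_j$. For these states, conditions 1 and~2 are (W3). Finally, $a$ is open after that entry $i$ exactly when some triple $(t,a,d)$ has $t\le\tau_j<t+d$, and nothing is open if $i=n$. Hence condition~4 is (W4).
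\end{proof}

\begin{lemma}\label{lem:compiled}
For every quantum $\delta$, a PDDL+ plan $(w,t_e)$ is valid for $\bar\Pi$ if and only if $w$ satisfies (W1)--(W4).
\end{lemma}

\begin{proof}
Execute the plan without testing action preconditions. Ticks leave the original fluents unchanged, so after $i$ entries these have the values $q_i$. The clock $c_h$ always equals the time since the latest $h$, if we imagine every snap action to have occurred at time $-1$. The tests made by the preconditions and the goal fall into four groups.
\begin{enumerate}
\item The test $c_g>0$ says that $g$ has not yet occurred at the current instant. So these tests all succeed if and only if (W1) holds.
\item Given (W1), a start and an end of $a$ never share a time, so $\open{a}$ is true exactly when $a$ is open. The tests $\beta_h$ and the goals $\neg\open{a}$ are then (W2).
\item The tests $\pre{h}$ and the goal $G$ are (W3).
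\item Monitors can only increase $v$, so the goal $v=0$ says that no monitor is active at any tick. Given (W1) and (W2), none is active before the first entry or after the last. There is a tick between entries $i$ and $i+1$ exactly when $t_i<t_{i+1}$. So this goal is (W4).\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
For every quantum $\delta$, if $(w,t_e)$ is a valid plan for $\bar\Pi$, then $\tilde\pi(w)$ is a valid plan for $\Pi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:compiled} and then Lemma~\ref{lem:temporal}.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\pi$ be a valid (in particular, non-self-overlapping) plan for $\Pi$. For some quantum $\delta$, the problem $\bar\Pi$ has a valid plan with at most $2|\pi|$ actions. In fact, $(w,t_e)$ is valid whenever $w$ lists $\pi$, all times in $w$ are multiples of $\delta$, and $t_e$ is a larger positive multiple.
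\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:temporal} and then Lemma~\ref{lem:compiled}. A listing has at most $2|\pi|$ entries, and one can take $\delta=1/N$ for a common denominator $N$ of its times.
\end{proof}

This completes the proof of the main result.

\section{The Lock-Based Compilation}

We now explain why the MSV compilation has to be changed, and deduce the correctness of a repaired version. Their problem has a predicate $\ok$, initially true; predicates $r_a$, initially false; numeric fluents $\oc$, $\gc$ and $c_a$, initially $0$; and a read, an assignment and an increment lock for each original fluent, initially free. Here $a$ ranges over $A^d$.
\begin{itemize}
\item Each $h\in S$ becomes an \emph{operator} that requires $\pre{h}\wedge\ok\wedge\lambda_h$, applies $\eff{h}$, and takes the lock for each access that $h$ makes. For each access to a fluent $f$, the formula $\lambda_h$ requires all locks of $f$ to be free, except that a read ignores the read lock and an increment ignores the increment lock.
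\item A start also requires $\neg r_a$, sets $r_a$, resets $c_a$ to $0$ and adds $1$ to $\oc$. An end also requires $r_a\wedge l_a\le c_a\le u_a$, clears $r_a$ and subtracts $1$ from $\oc$. Ends of fixed-duration actions ($l_a=u_a$) are events and further require $\gc=0$. All other operators are actions.
\item While $\ok$ holds, $\gc$ grows at rate $1$, and so does $c_a$ if $r_a$ holds.
\item A \emph{reset} event, enabled by $\ok\wedge\gc>0$, frees all locks and sets $\gc:=0$. An \emph{invariant} event, enabled by $\ok\wedge r_a\wedge\neg\gamma_a$, clears $\ok$. For $l_a<u_a$, so does an \emph{expiry} event, enabled by $\ok\wedge r_a\wedge c_a>u_a$.
\item The goal is $G\wedge\ok\wedge\oc=0$.
\end{itemize}

\paragraph{A counterexample to soundness.}
Let $x=0$ initially and let the goal be $x=2$. The only action $b$ is instantaneous, with precondition $\top$ and effect $x\inc1$. Increments ignore the increment lock, so $((0,b)(0,b),\delta)$ is a valid compiled plan. MSV decode it to the set $\{(0,b,0)\}$, which reaches only $x=1$. Keeping both copies would violate condition~6.

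\paragraph{A counterexample to completeness.}
Let $p$ and $q$ be initially false and let the goal be $p\wedge q$. There are two actions $a$ and $b$ of duration $1$, with trivial preconditions and no end effects. The start of $a$ sets $p$, the start of $b$ sets $q$, and the invariants are $\gamma_a=q$ and $\gamma_b=p$. The plan $\{(0,a,1),(0,b,1)\}$ is valid. In the compiled problem, whichever start is applied first triggers its invariant event, and $\ok$ is lost for good. So there is no valid compiled plan for any $\delta$.

\paragraph{The repair.}
Let $\hat\Pi$ be the MSV compilation with two changes.
\begin{enumerate}[label=(\roman*)]
\item Before compiling, give each action a fresh predicate, to which all its snap actions assign $\top$. Interference then coincides with the conflict relation of $\Pi$.
\item Replace each invariant event by a monitor process with the same precondition and the effect $\dot v\inc1$. The new fluent $v$ is $0$ initially and in the goal.
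\end{enumerate}

\begin{theorem}
The following hold whatever the order in which enabled events fire. If a plan is valid for $\hat\Pi$ and $w$ is the word of operators it fires, end events included, then $\tilde\pi(w)$ is valid for $\Pi$. Conversely, deleting the ends of fixed-duration actions from any plan $(w,t_e)$ of Theorem~\ref{thm:complete} gives a valid plan for $\hat\Pi$ with the same quantum.
\end{theorem}

\begin{proof}
Consider an execution in which all preconditions have been met so far and $\ok$ still holds. At each instant after $0$, the reset fires exactly once. It precedes every operator, because actions wait for events and end events need $\gc=0$. By (i), $\lambda_h$ therefore says that nothing in conflict with $h$ has fired at the current instant. Moreover, $r_a$ says that $a$ is open, in which case $c_a$ is the time since its start, and $\oc$ counts the open actions. So the operators, monitors and goal of $\hat\Pi$ make the same tests as those of $\bar\Pi$. A valid plan never loses $\ok$, and the first claim follows from Theorem~\ref{thm:sound}.

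For the converse, let $w$ list $\pi$. We show by induction on the instant $t$ that $\ok$ is kept and exactly the happenings of $\pi$ at $t$ fire, with their preconditions met. By the induction hypothesis, every open action has $c_a\le u_a$, so nothing expires. Since \emph{every} listing of $\pi$ is valid for $\bar\Pi$, the happenings at $t$ pass their tests in any order. For a fixed-duration action $a$, the condition $r_a\wedge c_a=l_a$ holds exactly when $\pi$ ends $a$ at $t$ and that end has not yet fired. Hence the events supply exactly the deleted ends, and the plan supplies the other happenings. The fired word thus lists $\pi$, and the goal holds by Theorem~\ref{thm:complete}.
\end{proof}

\section{Conclusion}

Validity of a non-self-overlapping temporal plan comes down to four conditions on the chronological list of its happenings, and discrete PDDL+ can test all four with clocks and one accumulator. This yields soundness, completeness, polynomial size and the factor two in plan length at once. The event-free encoding may have quadratically many guards, whereas the repaired lock-based encoding has linearly many and saves one plan step for each execution of a fixed-duration action. We have not compared the two experimentally.

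\end{document}
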